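\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\E}{E}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lip}{\mathrm{Lip}}
\title{Ordered Nets: An Elementary Proof of the Error Bound\\ for Geodesic Causal Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Geodesic causal forests estimate conditional treatment effects when outcomes lie in a metric space. Their main guarantee, due to Zhou, bounds the pointwise error under a local entropy condition and a second-moment condition. Its proof symmetrizes the criterion, bounds the second moment of its supremum on every ball around the target, and combines the balls by peeling. We prove the same theorem without symmetrization, maximal inequalities, or peeling. Listing the points of a net in order of distance from the target lets one net per scale serve every ball. One union bound and one telescoping sum then place the whole criterion between two parabolas, and the error bound follows by solving a quadratic inequality. The only probabilistic inequalities needed for the sampling error are Markov's inequality and the union bound. The theorem keeps its rate, its tail probability, and its dependence on the entropy bound, and its constants become explicit and free of the diameters of the underlying sets.
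\end{abstract}
\noindent\textbf{Keywords:} causal forest; chaining; convergence rate; Fr\'echet mean; metric entropy.

\section{Introduction}\label{sec:intro}
Causal forests estimate a treatment effect at a covariate value by averaging over a neighborhood learned from the data \citep{wager2018}, and doubly robust corrections make such averages less sensitive to preliminary regressions \citep{kennedy2023}. \citet{zhou2026} brings both ideas to outcomes in a metric space. The resulting geodesic causal forest minimizes a weighted sum of corrected squared-distance losses. Its main guarantee \citep[Theorem~5.4]{zhou2026} bounds the error by four terms, which account for the neighborhood, the nuisance fits, sampling, and numerical minimization. Neither convexity of the loss nor boundedness of the outcomes is assumed.

Rates for Fr\'echet means in this generality are usually derived from empirical process theory. After symmetrization, maximal inequalities and chaining bound the supremum of the criterion on a ball \citep{dudley1967,vaart2023}. A rate is then extracted by peeling \citep{petersen2019,schotz2019} or by Talagrand's inequality \citep{ahidar2020}. Chaining and peeling also underlie recent rates for nonconvex empirical risks \citep{zekhnini2026}. The proof in \citet[Section~S.3.4]{zhou2026}, the only one we know for this theorem, takes the peeling route. It combines $L^2$ symmetrization, the sub-Gaussian property of Rademacher sums, an $L^2$ maximal inequality, chaining on each ball, and a sum over shells.

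Other work controls the links of a chain individually. A weighted union bound over links gives an event on which each index has its own bound \citep{audibert2007,maurer2010}; see also the chaining trees of \citet{borst2021}. \citet{xu2026} and \citet{hu2026} express such bounds through majorizing measures, the latter without peeling, for increments with tails of exponential type. For random H\"older functions with two moments, \citet{oliveira2023} combine chaining with self-normalization. We take the weighted union bound from the first line of work, and the use of the sum of squared Lipschitz constants from the second.

Two obstacles separate these ideas from the theorem. First, the distance from the estimate to the target is unknown, and the entropy condition supplies a different cover for each ball. We construct a greedy net that always takes the available point closest to the target. An initial segment of this net then covers each ball efficiently, and projection onto the net never moves a point away from the target. Greedy nets are standard, and charging an element according to its rank resembles the labeled partitions of \citet{talagrand1996}, but we are not aware of an earlier use of this ordering to localize a chain.

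Second, the theorem requires failure probability of order $v^{-2}$ at $v$ times the sampling scale. With only two moments, the sum of squared Lipschitz constants already uses up the factor $v$, so a self-normalized sub-Gaussian bound applied on top of it would lose a factor $\sqrt{\log v}$. A short truncation argument in the manner of \citet{bennett1962} and \citet{fuk1971} gives each link a failure probability that contains $v^{-2}$ and is also summable over links. This paper makes two contributions.

\begin{itemize}
\item We prove Theorem~5.4 of \citet{zhou2026} at full strength, without invoking any result of that paper or of empirical process theory. The sampling error is handled by one scalar inequality, one union bound, and one telescoping sum.
\item We obtain explicit constants that do not involve the diameters of the mean and effect sets. The bound holds on an event common to all approximate minimizers, so constrained estimators need no further probabilistic argument.
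\end{itemize}

\section{Geodesic causal forests}\label{sec:forest}
\subsection{Causal target and alignment}
The definitions in this section are those of \citet{zhou2026}. An observation $O=(X,A,Y)$ consists of covariates, a treatment $A\in\{0,1\}$, and an outcome in a separable metric space $(\M,d)$. Put $p_a(x)=P(A=a\mid X=x)$, and let $m_a(x)$ minimize $u\mapsto\E[d^2\{u,Y(a)\}\mid X=x]$, where $Y(a)$ is a potential outcome. An alignment map $F_o$, with values in a metric space containing $\M$, represents a change between two outcomes as a change from a reference point $o$. The target is the aligned effect $\theta(x)=F_o\{m_0(x),m_1(x)\}$.

\begin{assumption}\label{ass:causal}
The observations are independent and identically distributed, and $Y=Y(A)$. In each arm, $Y(a)\perp A\mid X$, the propensity score is bounded away from zero, $Y(a)$ has a finite second moment, and $m_a(x)$ exists and is unique. A compact set $K_\theta$, of diameter $D_\theta$, contains $o$ and all aligned effects $\theta(x)$.
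\end{assumption}

Assumptions~3.1--3.3 of \citet{zhou2026} imply these conditions. Their remaining requirements on geodesics and transport play no part in the proof of the main theorem.

\subsection{Corrected loss and forest estimation}
Fix $u_*\in\M$ and put $k_y(u)=\{d^2(u,y)-d^2(u_*,y)\}/2$. Under Assumption~\ref{ass:causal}, $m_a(x)$ minimizes the risk function $Q_a(\cdot,x)=\E(k_Y\mid A=a,X=x)$. Any pair $Q'=(Q'_0,Q'_1)$ of risk functions with minimizers $m'_0(x),m'_1(x)$ defines an effect and a loss,
\[\theta^{Q'}(x)=F_o\{m'_0(x),m'_1(x)\},\qquad \T^{Q'}_z(x)=\tfrac12\big[d^2\{z,\theta^{Q'}(x)\}-d^2\{o,\theta^{Q'}(x)\}\big],\qquad z\in K_\theta.\]
In particular, $\theta^Q(x)=\theta(x)$ for the true pair $Q$. Omitting the subscript $z$ denotes the function on $K_\theta$.

Let $\widetilde Q_a$ and $\widetilde p_a$ be fitted risk functions and propensity scores. Write $H_a(y)$ for the pair with $k_y-\widetilde Q_a$ in arm $a$ and zero in the other arm, so that $\widetilde Q+\varepsilon H_a(y)$ gives weight $\varepsilon\in(0,1]$ to the outcome $y$. The corrected loss is
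\begin{equation}\label{eq:psi}\psi^\varepsilon(O)=\T^{\widetilde Q}(X)+\frac{\T^{\widetilde Q+\varepsilon H_A(Y)}(X)-\T^{\widetilde Q}(X)}{\varepsilon\,\widetilde p_A(X)}.\end{equation}

At a fixed covariate value $x$, the forest gives the estimation observations $O_1,\ldots,O_n$ nonnegative weights $\alpha_i$ that sum to one. The nuisance functions and the trees are fitted on separate samples. Let $\F_n$ be generated by those samples, the tree randomization, and $X_1,\ldots,X_n$. Given $\F_n$, the weights, the fits, and $\varepsilon$ are constants, and the pairs $(A_i,Y_i)$ are independent draws from the laws of $(A,Y)$ given $X=X_i$. For an $\F_n$-measurable tolerance $\zeta_n\ge0$, the estimate is any $\widehat\theta\in K_\theta$ with
\begin{equation}\label{eq:estimator}\widehat L_x(\widehat\theta)\le\inf_{z\in K_\theta}\widehat L_x(z)+\zeta_n,\qquad \widehat L_x(z)=\sum_i\alpha_i\psi^\varepsilon_z(O_i).\end{equation}

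\section{Statistical theory}\label{sec:theory}
\subsection{Bias and variability of the corrected loss}
Losses are measured by their Lipschitz constant $\norm{\cdot}_\Lip$, which is a norm on the Lipschitz functions on $K_\theta$ that vanish at $o$. Differences of risk functions are measured in a Banach space $\mathbb B$ of functions on $\M$, and pairs carry the sum norm. As in \citet[Section~S.2]{zhou2026}, Banach space-valued maps are taken to be strongly measurable, and their expectations are Bochner integrals. The next conditions are contained in Assumption~5.1 of that paper.

\begin{assumption}\label{ass:loss}
There are positive constants $\epsilon_0,M_Q,L_0,L,C$ for which the following hold at every covariate value and for every fit.
\begin{enumerate}
\item The functions $\bar k_y=k_y-k_{u_*}$ lie in $\mathbb B$. In each arm, $\widetilde p_a\ge\epsilon_0$ and $\widetilde Q_a=k_{u_*}+\int\bar k_y\,d\widetilde P_a(y\mid x)$ for a law $\widetilde P_a$. The second moment of $\norm{\bar k_Y}_{\mathbb B}$ is at most $M_Q^2$ under both $\widetilde P_a(\cdot\mid x)$ and the law of $Y$ given $A=a$ and $X=x$.
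\item The losses of the true, fitted, and perturbed pairs are well defined. There is a linear map $\dot\T$ from $\mathbb B^2$ to the space of losses, of norm at most $L$, such that
\begin{equation}\label{eq:expansion}\norm{\T^{\widetilde Q+H}-\T^{\widetilde Q}}_\Lip\le L_0\norm H,\qquad \norm{\T^{\widetilde Q+H}-\T^{\widetilde Q}-\dot\T[H]}_\Lip\le C\norm H^2\end{equation}
for $H=Q-\widetilde Q$ and for $H=\varepsilon H_a(y)$, with $y$ in the conditional support of $Y$ in arm $a$.
\end{enumerate}
\end{assumption}

The nuisance errors are $r(x)=\sum_a\norm{\widetilde Q_a(\cdot,x)-Q_a(\cdot,x)}_{\mathbb B}$ and $q(x)=\sum_a|\widetilde p_a(x)-p_a(x)|$. They enter through $\rho_\varepsilon(x)=r(x)^2+r(x)q(x)+\varepsilon$.

\begin{proposition}\label{prop:bias}
Under Assumption~\ref{ass:loss}, hold the fits fixed and put $\bar\psi(x)=\E\{\psi^\varepsilon(O)\mid X=x\}$. Then
\[\E\{\norm{\psi^\varepsilon(O)-\bar\psi(x)}_\Lip^2\mid X=x\}\le C_V^2,\qquad \norm{\bar\psi(x)-\T^Q(x)}_\Lip\le C_1\rho_\varepsilon(x),\]
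where $C_V=4L_0M_Q/\epsilon_0$ and $C_1=\max(C,\,L/\epsilon_0,\,4CM_Q^2/\epsilon_0)$.
\end{proposition}

This is Proposition~5.2 of \citet{zhou2026}, except that we center the loss, which removes the diameters from the first constant. Section~\ref{app:bias} of the Supplement includes the calculation for completeness.

\subsection{A quadratic bound for the sampling error}
From now on, write $\theta=\theta(x)$ and $\delta_z=d(z,\theta)$. Let $B(\theta,\delta)$ be the ball of radius $\delta$ about $\theta$, and let $N(\eta,S)$ be the least number of balls of radius $\eta$ that cover $S$. The entropy condition is Assumption~5.3 of \citet{zhou2026}.

\begin{assumption}\label{ass:entropy}
For some $J\ge1$,
\[\int_0^1\sqrt{1+\log N\{t\delta,K_\theta\cap B(\theta,\delta)\}}\,dt\le J,\qquad 0<\delta\le2D_\theta.\]
\end{assumption}

\begin{proposition}\label{prop:sampling}
Suppose that the compact set $K_\theta\ni\theta$ satisfies Assumption~\ref{ass:entropy}. Let $Z=\sum_{i=1}^nf_i$, where the $f_i$ are independent random functions on $K_\theta$ with $f_i(\theta)=0$ and $\E f_i(z)=0$ for all $z$. Suppose that $f_i$ is $V_i$-Lipschitz, where $\sum_i\E V_i^2\le\sigma^2$ and $\sigma>0$. Let $v\ge1$ and $\tau=v\sigma$. Then, with probability at least $1-22v^{-2}$,
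\begin{equation}\label{eq:envelope}|Z(z)|\le\tfrac14\delta_z^2+132\,\tau J\delta_z+8\tau^2\qquad\text{for all }z\in K_\theta.\end{equation}
\end{proposition}

Up to bias, the expected criterion grows like $\delta_z^2/2$. Proposition~\ref{prop:sampling} says that noise cancels at most half of this growth, apart from lower-order terms, at all distances at once. The proof is in Section~\ref{app:sampling} of the Supplement.

\subsection{Pointwise error of the forest estimator}
The sampling scale, neighborhood bias, and nuisance bias are
\[s_n=\Big(\sum_i\alpha_i^2\Big)^{1/2},\qquad b_n=\sum_i\alpha_id\{\theta(X_i),\theta\},\qquad B_n=\sum_i\alpha_i\rho_\varepsilon(X_i).\]

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:causal}, \ref{ass:loss}, and~\ref{ass:entropy} hold, and fix $x$ and $v\ge1$. With conditional probability at least $1-22v^{-2}$ given $\F_n$, every estimate satisfying~\eqref{eq:estimator} obeys
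\begin{equation}\label{eq:rate}d(\widehat\theta,\theta)\le4b_n+4C_1B_n+534\,C_V\,vs_nJ+2\sqrt{\zeta_n}.\end{equation}
In particular, with $C_2=\max(4,4C_1,534C_V)$ and $C_3=22$,
\[P\Big\{d(\widehat\theta,\theta)>C_2\big(b_n+B_n+vs_nJ+\sqrt{\zeta_n}\big)\,\Big|\,\F_n\Big\}\le C_3v^{-2},\]
and $d(\widehat\theta,\theta)=O_p(b_n+B_n+s_nJ+\sqrt{\zeta_n})$.
\end{theorem}

The last two assertions are Theorem~5.4 of \citet{zhou2026}. There the constants may also depend on the diameters of the mean and effect sets; here $C_2$ depends only on Assumption~\ref{ass:loss}, and $C_3$ is absolute. We have not optimized the numerical factors. Section~\ref{app:rate} of the Supplement gives the proof, and Corollary~\ref{cor:feasible} extends the bound to constrained estimates on the same event.

\section{Discussion}\label{sec:discussion}
A rate for a minimizer requires a bound on the criterion that holds with high probability. It does not require moments of suprema, and the shorter argument comes from never computing them. The scalar inequality applies directly to the original summands, so symmetrization, Rademacher averages, and the maximal inequality are not needed. The ordered nets do not depend on a radius, so each link is bounded once and the estimate need not be located in a shell.

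Two parts of the earlier argument remain. The bias is bounded as in \citet{zhou2026}, and the entropy integral still arises from telescoping along nets. The union bound pays for the range of scales with a weight on each level, and the quadratic term absorbs this cost. Like the original theorem, our result conditions on the forest weights. It does not show that the trees adapt to the covariates on which the effect depends.

\clearpage
\begin{center}\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\counterwithout{theorem}{section}\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\counterwithout{equation}{section}\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supporting results and proofs for Section~\ref{sec:theory}}
\subsection{Bias and variability}\label{app:bias}
The first-order terms of the true loss and of the correction cancel in expectation, up to the error in the propensity scores. This calculation is due to \citet[Section~S.3.2]{zhou2026}.

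\begin{proof}[Proof of Proposition~\ref{prop:bias}]
All expectations are given $X=x$. Put $H=H_A(Y)$. Its nonzero component is $\bar k_Y-\int\bar k_y\,d\widetilde P_A$, so $\norm H\le\norm{\bar k_Y}_{\mathbb B}+M_Q$ and $\E\norm H^2\le4M_Q^2$. Let $\phi$ be the second term in~\eqref{eq:psi}. By~\eqref{eq:expansion}, $\norm\phi_\Lip\le L_0\norm H/\epsilon_0$. Since $\psi^\varepsilon-\bar\psi=\phi-\E\phi$, and centering at most doubles the $L^2$ norm, the first bound follows.

Next, $\Delta_a=\E(H\mid A=a)$ has $Q_a-\widetilde Q_a$ in arm $a$ and zero in the other arm. By~\eqref{eq:expansion},
\[\widetilde p_A\phi=\dot\T[H]+R,\qquad \T^Q-\T^{\widetilde Q}=\dot\T[\Delta_0+\Delta_1]+R',\]
with $\norm R_\Lip\le C\varepsilon\norm H^2$ and $\norm{R'}_\Lip\le Cr^2$. Therefore
\[\bar\psi-\T^Q=\sum_a\frac{p_a-\widetilde p_a}{\widetilde p_a}\dot\T[\Delta_a]+\E(R/\widetilde p_A)-R'.\]
The three terms have norms at most $Lrq/\epsilon_0$, $4CM_Q^2\varepsilon/\epsilon_0$, and $Cr^2$.
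\end{proof}

\subsection{Sampling error}\label{app:sampling}
We need one inequality for real random variables. It applies the exponential moment method of \citet{bennett1962} to truncated summands, as in \citet{fuk1971}; \citet{fan2014} study related bounds for martingales.

\begin{lemma}\label{lem:scalar}
Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $\sum_i\E\xi_i^2\le\tau^2/v^2$ for some $\tau>0$ and $v\ge1$. For every $t>0$,
\[P\Big(\Big|\sum_i\xi_i\Big|>2\tau\sqrt t,\ \sum_i\xi_i^2\le\tau^2\Big)\le2(e/v^2)^t.\]
\end{lemma}

\begin{proof}
Put $\lambda=\log v^2\ge0$. For every real $w$,
\[e^{\lambda\min(w,1)}\le1+\lambda w+v^2w^2.\]
This is clear for $w\ge1$. For $w\le1$, Taylor's formula gives $e^{\lambda w}-1-\lambda w=w^2\int_0^\lambda(\lambda-s)e^{sw}\,ds\le w^2(e^\lambda-1-\lambda)\le v^2w^2$.

Let $w_i=\xi_i\sqrt t/\tau$ and $S=\sum_i\min(w_i,1)$. By independence, $\E e^{\lambda S}\le\prod_i(1+v^2\E w_i^2)\le e^t$. If $\sum_i\xi_i>2\tau\sqrt t$ and $\sum_i\xi_i^2\le\tau^2$, then $S\ge\sum_i(w_i-w_i^2)>t$. By Markov's inequality, this has probability at most $e^{t-\lambda t}=(e/v^2)^t$. Repeat the argument for $-\xi_i$.
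\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
We may assume $v\ge e$, since otherwise $22v^{-2}>1$.

\emph{Ordered nets.} For each integer $j$, put $h_j=2^j\tau$ and $u_{j1}=\theta$. Among the points of $K_\theta$ at distance at least $h_j$ from each of $u_{j1},\ldots,u_{j,k-1}$, let $u_{jk}$ be one closest to $\theta$, and stop when no such point remains. By compactness, each minimum is attained and the list is finite. Let $\pi_jz$ be the first point of the list at distance less than $h_j$ from $z$. If $\pi_jz=u_{jk}$, then $z$ was available when each of $u_{j2},\ldots,u_{jk}$ was chosen. Hence
\begin{equation}\label{eq:order}\pi_jz=u_{jk}\quad\Longrightarrow\quad u_{j1},\ldots,u_{jk}\text{ all lie within distance }\delta_z\text{ of }\theta.\end{equation}

\emph{Union bound.} Put $t_{jk}=|j|+2\log k$, and let $\mathcal E$ be the event that
\begin{equation}\label{eq:links}|Z(u_{jk})-Z(\pi_{j+1}u_{jk})|\le4\tau h_j\sqrt{t_{jk}}\qquad\text{for all }j,k.\end{equation}
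For $k=1$, the left side is zero. For $k\ge2$, apply Lemma~\ref{lem:scalar} to $\xi_i=\{f_i(u_{jk})-f_i(\pi_{j+1}u_{jk})\}/(2h_j)$, which satisfies $|\xi_i|\le V_i$. Since $t_{jk}\ge1$ and $e/v^2\le1/e$, we have $(e/v^2)^{t_{jk}}\le e^2v^{-2}e^{-t_{jk}}$. Markov's inequality also gives $P(\sum_iV_i^2>\tau^2)\le v^{-2}$. Thus
\[P(\mathcal E^c)\le v^{-2}+2e^2v^{-2}\sum_je^{-|j|}\sum_{k\ge2}k^{-2}\le22v^{-2},\]
because the two sums are less than $2.17$ and $0.65$.

\emph{Telescoping.} Suppose that $\mathcal E$ occurs. Fix $z\ne\theta$, and put $\delta=\delta_z$ and $g(\eta)=[\log N\{\eta,K_\theta\cap B(\theta,2\delta)\}]^{1/2}$. For an integer $m$, define $z_m=\pi_mz$ and $z_{j+1}=\pi_{j+1}z_j$ for $j\ge m$. Write $z_j=u_{jk_j}$. By~\eqref{eq:order} and induction on $j$, the points $u_{j1},\ldots,u_{jk_j}$ lie within distance $\delta$ of $\theta$. They are $h_j$-separated, so $\sqrt{\log k_j}\le g(h_j/3)$, and $z_j=\theta$ once $h_j>\delta$. Sum~\eqref{eq:links} along this chain to bound $|Z(z_m)|$, and let $m\to-\infty$. As $Z$ is continuous and $d(z,\pi_mz)<h_m$,
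\begin{equation}\label{eq:chain}|Z(z)|\le4\tau\sum_{j:\,h_j\le\delta}h_j\big\{\sqrt2\,g(h_j/3)+\sqrt{|j|}\big\}.\end{equation}
The function $g$ is nonincreasing, so Assumption~\ref{ass:entropy} at radius $2\delta$ gives
\[\sum_{h_j\le\delta}h_jg(h_j/3)\le6\sum_{h_j\le\delta}\int_{h_j/6}^{h_j/3}g\le6\int_0^{2\delta}g\le12J\delta.\]
For $j\ge0$ with $h_j\le\delta$, we have $j\le2^j\le\delta/\tau$, so
\[\sum_{h_j\le\delta}h_j\sqrt{|j|}\le\tau\sum_{j<0}|j|2^j+\sqrt{\delta/\tau}\sum_{h_j\le\delta}h_j\le2\tau+2\delta\sqrt{\delta/\tau}.\]
Substitution into~\eqref{eq:chain} yields $|Z(z)|\le68\tau J\delta+8\tau^2+8\delta\sqrt{\tau\delta}$. Since $8\sqrt{\tau\delta}\le\delta/4+64\tau$ and $J\ge1$, this proves~\eqref{eq:envelope}.
\end{proof}

\subsection{Pointwise error}\label{app:rate}
It remains to add the two biases to the sampling error. As in \citet{zhou2026}, the triangle inequality handles the neighborhood bias, so no curvature condition enters.

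\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Condition on $\F_n$, and put
\[f_i(z)=\alpha_i\{\psi^\varepsilon_z(O_i)-\bar\psi_z(X_i)-\psi^\varepsilon_\theta(O_i)+\bar\psi_\theta(X_i)\}.\]
By the first bound in Proposition~\ref{prop:bias}, Proposition~\ref{prop:sampling} applies to $Z=\sum_if_i$ with $\sigma=C_Vs_n$ and $\tau=vC_Vs_n$.

Write $\theta_i=\theta(X_i)$. Squaring $|\delta_z-\delta_{\theta_i}|\le d(z,\theta_i)\le\delta_z+\delta_{\theta_i}$ shows that
\[\T^Q_z(X_i)-\T^Q_\theta(X_i)=\tfrac12\{d^2(z,\theta_i)-\delta_{\theta_i}^2\}\]
differs from $\delta_z^2/2$ by at most $\delta_z\delta_{\theta_i}$. By the second bound in Proposition~\ref{prop:bias}, replacing $\T^Q$ by $\bar\psi$ changes this contrast by at most $C_1\rho_\varepsilon(X_i)\delta_z$. Average with weights $\alpha_i$ and add $Z(z)$. On the event of Proposition~\ref{prop:sampling}, with $\Lambda=b_n+C_1B_n+132\tau J$, we obtain
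\begin{equation}\label{eq:parabolas}\big|\widehat L_x(z)-\widehat L_x(\theta)-\tfrac12\delta_z^2\big|\le\tfrac14\delta_z^2+\Lambda\delta_z+8\tau^2\qquad\text{for all }z\in K_\theta.\end{equation}
Since $\theta\in K_\theta$, \eqref{eq:estimator} gives $\widehat L_x(\widehat\theta)-\widehat L_x(\theta)\le\zeta_n$. Hence $\delta=d(\widehat\theta,\theta)$ satisfies $\delta^2\le4\Lambda\delta+32\tau^2+4\zeta_n$, and so $\delta\le4\Lambda+6\tau+2\sqrt{\zeta_n}$. As $J\ge1$, this implies~\eqref{eq:rate} and the tail bound. Taking expectations in the tail bound and choosing $v$ large gives the stochastic order.
\end{proof}

Inequality~\eqref{eq:parabolas} is two-sided, so the estimate can be compared with any other candidate in place of $\theta$.

\begin{corollary}\label{cor:feasible}
On the event in the proof of Theorem~\ref{thm:rate}, let $\Gamma\subset K_\theta$ be any nonempty set, possibly depending on the data, and let $\widehat\theta_\Gamma\in\Gamma$ minimize $\widehat L_x$ over $\Gamma$ to within $\zeta_n$. Then
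\[d(\widehat\theta_\Gamma,\theta)\le2\inf_{u\in\Gamma}d(u,\theta)+4b_n+4C_1B_n+536\,C_V\,vs_nJ+2\sqrt{\zeta_n}.\]
\end{corollary}

\begin{proof}
Put $\delta=d(\widehat\theta_\Gamma,\theta)$ and take $u\in\Gamma$. Applying~\eqref{eq:parabolas} to both sides of $\widehat L_x(\widehat\theta_\Gamma)\le\widehat L_x(u)+\zeta_n$ gives
\[(\delta-2\Lambda)^2\le3\delta_u^2+4\Lambda\delta_u+4\Lambda^2+64\tau^2+4\zeta_n\le\big(2\delta_u+2\Lambda+8\tau+2\sqrt{\zeta_n}\big)^2.\]
Take square roots and the infimum over $u$.
\end{proof}

The feasible estimator of \citet[Section~4.3]{zhou2026} takes $\Gamma$ to be the set of effects that give a valid outcome at an estimated baseline $\widehat b(x)$. Let $\beta_n=d\{\widehat b(x),m_0(x)\}$. Assumption~3.3 of that paper provides constants $\eta_\theta$ and $L_F$ such that, when $\beta_n\le\eta_\theta$, the point $F_o\{\widehat b(x),m_1(x)\}$ lies in $\Gamma$ and within $L_F\beta_n$ of $\theta$. The infimum in Corollary~\ref{cor:feasible} never exceeds $D_\theta$, so it is at most $\max(L_F,D_\theta/\eta_\theta)\beta_n$ in all cases. This recovers the bound for the feasible estimator, which is proved there by a second peeling argument.

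\end{document}
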